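# Tight Integrality Gaps for Semidefinite Relaxations of the Two-Parallel Machines Scheduling Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider semidefinite programming (SDP) relaxations for minimizing the total weighted completion time of $n$ jobs on two identical machines, each of which accepts at most $q$ jobs. Yang, Ye and Zhang rounded such a relaxation with ratio 1.1626 in general, and with ratio 1.0729 when $q=n$. We prove that its integrality gap is exactly $16/15$ when $q=n$, and at least $16/15$ for every capacity when $n\ge5$. We then determine how much is gained by passing to level $r$ of the Lasserre hierarchy. The worst case gap is $1+\Theta(1/r^2)$ when $q=n$, but it is $1+\Theta(1/r)$ when $q=\lceil tn\rceil$ for any fixed $t\in[1/2,1)$.

**Key words.** Parallel machine scheduling, capacity constraints, semidefinite programming, integrality gap, Lasserre hierarchy.

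## 1 Introduction

An instance of $P2/q/\sum w_jC_j$ consists of $n$ jobs, with positive processing times $p_j$ and positive weights $w_j$, and an integer $q$ with $n/2\le q\le n$. The jobs are to be run without preemption on two identical machines, with at most $q$ jobs on each. The cost of a schedule is $\sum_j w_jC_j$, where $C_j$ is the time at which job $j$ ends. The case $q=n$ is the classical problem $P2//\sum w_jC_j$.

Skutella [12] obtained the ratio 1.122 for $q=n$ from the SDP relaxation of Max-Cut, and reports an improvement to 1.073 due to Goemans. Yang, Ye and Zhang [16] added the capacity constraint to the relaxation. They proved the ratio 1.0729 for $q=n$ and the ratio 1.1626 for general $q$. Dynamic programming gives fully polynomial time approximation schemes; see Sahni [11] for $q=n$ and Woeginger [15] for general $q$. These schemes settle the approximability of the problem, but they do not tell us how good the semidefinite lower bound is. That is measured by the *integrality gap*, the supremum of the ratio between the optimal cost and the value of the relaxation. No analysis that compares a schedule with this value can give a smaller ratio.

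The standard way to strengthen the relaxation is the hierarchy of Lasserre [7]. For the linear knapsack problem, Karlin, Mathieu and Nguyen [5] showed that level $r$ has gap $1+O(1/r)$. For general polynomial objectives on the cube, the error bounds of Slot and Laurent [13] are governed by $r/n$. Grigoriev [4] and Laurent [9] showed that Max-Cut on an odd complete graph needs a linear number of levels. We know of no earlier tight bound for our problem at any fixed level.

In this paper we prove the following.

* The relaxation of [16] has gap exactly $16/15=1.0666\ldots$ for $q=n$. Thus, relative to this relaxation, 1.0729 can be lowered to $16/15$ and no further. The lower bound holds for every $q$ when $n\ge 5$.
* For $q=\lceil tn\rceil$ with $t\in[1/2,1)$ fixed, level $r$ has gap $1+\Theta(1/r)$. The upper bound is uniform in $n$ and $q$.
* For $q=n$, level $r$ has gap $1+\Theta(1/r^2)$.

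So a capacity constraint, even one that lets a machine take 99% of the jobs, raises the level needed for accuracy $\epsilon$ from order $\epsilon^{-1/2}$ to order $\epsilon^{-1}$. We do not determine the exact constant at the first level when $t<1$.

## 2 Preliminaries

In this section we define the relaxations and write the cost in terms of prefix sums. Let $\rho_j=w_j/p_j$, and number the jobs so that $\rho_1\ge\dots\ge\rho_n$. By Smith's rule, each machine runs its jobs in this order. A schedule is therefore a vector $x\in\{-1,1\}^n$, and its cost is

$$Z(x)=\sum_j w_jp_j+\frac12\sum_{i<j}w_{ij}(1+x_ix_j),\qquad w_{ij}=\min\{w_ip_j,w_jp_i\}=p_iw_j. \tag{1}$$

For $0\le k\le n$, let

$$P_k=\sum_{j\le k}p_j,\quad Q_k=\sum_{j\le k}p_j^2,\quad W_k=\sum_{j>k}w_j,\quad D_k=\sum_{j\le k}p_jx_j,\quad N_k=\sum_{j\le k}x_j .$$

The schedule is feasible if and only if $|N_n|\le d$, where $d=2q-n$. Let $Z^*$ be the optimal cost.

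Put $\lambda_k=\rho_k-\rho_{k+1}\ge0$, with $\rho_{n+1}=0$ and $\lambda_0=0$, and put $\Gamma_k=2Q_k+P_k^2$. Comparing coefficients in (1) gives

$$4Z(x)=\sum_k\lambda_k(\Gamma_k+D_k^2). \tag{2}$$

This decomposition over prefixes is standard; see Bansal, Srinivasan and Svensson [1].

The *degree* of a function on the cube is the degree of its multilinear representation. Let $\Sigma_s$ be the cone of sums of squares of functions of degree at most $s$. Level $r\ge1$ of the hierarchy optimizes over linear functionals $\tilde E$ on the functions of degree at most $2r$:

$$(\mathrm{SDP}_r)\qquad
\begin{aligned}
Z_r:=\ &\text{Minimize} && \tilde E[Z]\\
&\text{subject to} && \tilde E[1]=1,\qquad \tilde E[f]\ge0\ \text{ for } f\in\Sigma_r,\\
& && \tilde E[(d^2-N_n^2)f]\ge0\ \text{ for } f\in\Sigma_{r-1}.
\end{aligned}$$

For $r=1$, the matrix $X_{ij}=\tilde E[x_ix_j]$ ranges over the Gram matrices of unit vectors $v_j$ with $\|\sum_jv_j\|\le d$. This is the relaxation of [16], with its value expressed as a scheduling cost. For $t\in[1/2,1]$, let $\mathrm{gap}_r(t)$ be the supremum of $Z^*/Z_r$ over all $n$ and all instances with $q=\lceil tn\rceil$.

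Let $S=\sum_jw_jP_j$ be the cost of running all jobs on one machine. We have $\sum_k\lambda_kP_k^2=2S-\sum_jw_jp_j$ and $\sum_k\lambda_kQ_k=\sum_jw_jp_j$. Hence (2) gives, as in Eastman, Even and Isaacs [2],

$$Z_r\ge S/2\ge Z^*/2. \tag{3}$$

We will use the following result of Grigoriev and Laurent.

**Lemma 1** *Let $m=2r+1$. There is a linear functional $\tilde E$ on the functions of $y\in\{-1,1\}^m$ of degree at most $2r$ such that $\tilde E[1]=1$, $\tilde E$ is nonnegative on $\Sigma_r$, and $\tilde E[g\sum_iy_i]=0$ whenever $\deg g\le 2r-1$.*

**Proof.** See [4, 9], or [6] for a short proof. ■

## 3 Two Families of Examples

The first family is the odd complete graph, viewed as a scheduling instance.

**Lemma 2** *We have $\mathrm{gap}_r(1)\ge1+\frac1{(2r+1)(2r+3)}$. Moreover, for every $n\ge5$ and every $q$, the supremum of $Z^*/Z_1$ is at least $16/15$.*

**Proof.** Take $n=2r+1$ jobs with $p_j=w_j=1$. Then $4Z=n^2+2n+N_n^2$. Every schedule has $N_n^2\ge1$, while Lemma 1 gives a feasible functional with $\tilde E[N_n^2]=0$. This proves the first claim.

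For the second, take three jobs with $p_j=w_j=1$ and $n-3\ge2$ jobs with $p_j=w_j=\eta$. Give each of the two groups equally spaced unit vectors in the plane, so that $\sum_jv_j=0$. Then $Z^*\ge4$, and $Z_1\le15/4+o(1)$ as $\eta\to0$. ■

The second family uses the capacity constraint. It is built from groups of jobs whose counts on the two machines can cheaply differ by 0 or by 4, but not by 2.

**Theorem 1** *If $n/2\le q\le n-(10r+6)$, there is an instance with $n$ jobs and capacity $q$ such that*
$$Z^*\ge\Big(1+\frac1{60n}\Big)Z_r .$$

**Proof.** Let $m=2r+1$ and $M=d+2m+1$. We form the following groups:

* $m$ *switches*, each with processing times $7,7,2,2,2,2,2,2$ and with $w_j=p_j$;
* $n-q-5m-1\ge0$ *pairs*, each with processing times $1,1$ and with $w_j=p_j$;
* one *anchor*, with one job of length $2M$, $M$ jobs of length 1, and $w_j=p_j/M$.

There are $8m+2(n-q-5m-1)+M+1=n$ jobs.

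Now multiply the processing times in the $i$th group by $R^i$, and divide its weights by $R^i$. The terms of (1) inside a group do not change, and those between groups tend to zero as $R\to\infty$. Since $|\tilde E[x_ix_j]|\le1$, it suffices to prove the ratio $1+1/(58n)$ for the limiting objective. By (2), applied to each group with its original data, this objective satisfies

$$4Z=920m+8(n-q-5m-1)+(17M+2)+Y,\qquad Y=\frac{\Delta_0^2}{M}+\sum_{i\ge1}\Delta_i^2 .$$

Here $\Delta_i$ is the sum of $p_jx_j$ over group $i$, and group 0 is the anchor. Let $c_i$ be the sum of $x_j$ over group $i$.

*Schedules.* For every switch and every pair, $c_i$ is even, and

$$\Delta_i^2\ge|c_i|,\qquad\text{and}\qquad \Delta_i^2\ge|c_i|+2\ \text{ if } c_i\equiv2 \pmod 4. \tag{4}$$

Indeed, a pair has $\Delta_i=c_i$, and a switch whose long jobs are separated has $\Delta_i=2c_i$. If both long jobs of a switch have sign $+1$, then $\Delta_i=10+2c_i$ with $-4\le c_i\le8$. So $\Delta_i^2=4$ if $c_i=-4$, and $\Delta_i^2\ge36$ otherwise. The remaining case is symmetric.

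Consider a feasible schedule. We may assume that the long job of the anchor has sign $-1$. If $h$ of its unit jobs also have sign $-1$, then $c_0=d+2m-2h$ and $|\Delta_0|=M+2h$. The constraint $N_n\le d$ gives $\sum_{i\ge1}|c_i|\ge2m-2h$. Therefore

$$Y\ge M+4h+\sum_{i\ge1}\Delta_i^2\ge M+2m+2h.$$

If $h=0$, then either some $c_i$ with $i\ge1$ is 2 modulo 4, or $\sum_{i\ge1}|c_i|$ is a multiple of 4. As $m$ is odd, (4) gives $\sum_{i\ge1}\Delta_i^2\ge2m+2$ in both cases. Thus every feasible schedule has $Y\ge M+2m+2$.

*The relaxation.* For $y\in\{-1,1\}^m$, define $x(y)$ as follows. Set the anchor as above with $h=0$, and separate every pair. If $y_i=-1$, put switch $i$ in a fixed position with $c_i=\Delta_i=0$. If $y_i=1$, give its long jobs sign $+1$ and its short jobs sign $-1$, so that $c_i=-4$ and $\Delta_i^2=4$. Each $x_j(y)$ has degree at most one, and

$$N_n=d-2\sum_iy_i,\qquad Y=M+2m+2\sum_iy_i .$$

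Apply the functional of Lemma 1 after this substitution. The result is feasible for $(\mathrm{SDP}_r)$, because $d^2-N_n^2$ is the product of $\sum_iy_i$ and a function of degree one. It has $\tilde E[Y]=M+2m$.

Hence $4Z^*-4Z_r\ge2$, while $4Z_r\le922m+8(n-q-5m-1)+18M+2\le116n$. ■

Taking $n=\lceil(10r+6)/(1-t)\rceil\le17r/(1-t)$ and $q=\lceil tn\rceil$, we have

**Corollary 1** *For $1/2\le t<1$ and $r\ge1$, $\ \mathrm{gap}_r(t)\ge1+\dfrac{1-t}{1020\,r}$.*

The rest of the paper proves the matching upper bounds.

## 4 Rounding Algorithm for $P2//\sum w_jC_j$

In this section and the next, $q=n$ and $r=1$. The capacity constraint is then redundant. Both $Z^*$ and $Z_1$ are continuous in the weights, so to bound their ratio we may assume that $\lambda_k>0$ for all $k\ge1$.

Let $v_1,\dots,v_n$ be optimal unit vectors, and let $V_k=\sum_{j\le k}p_jv_j$. By (2),

$$4Z_1=\sum_k\lambda_k(\Gamma_k+\|V_k\|^2). \tag{5}$$

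Let $A$ be the matrix of the quadratic form $\sum_k\lambda_kD_k^2$. The program $\min\{A\bullet X: X_{jj}=1,\ X\succeq0\}$ and its dual are strictly feasible. So there are numbers $\mu_j$ such that $A-\mathrm{Diag}(\mu_jp_j^2)$ is positive semidefinite and its product with the optimal $X$ is zero. In terms of prefix sums, these conditions read

$$\sum_k\lambda_kz_k^2-\sum_j\mu_j(z_j-z_{j-1})^2\ge0\quad\text{for all real } z_1,\dots,z_n,\text{ with } z_0=0, \tag{6}$$

$$G_j:=\sum_{k\ge j}\lambda_kV_k=\mu_j(V_j-V_{j-1}),\qquad j=1,\dots,n. \tag{7}$$

Cut the sequence $0,1,\dots,n$ just before each $j$ with $\mu_j=0$, and call the pieces *blocks*. A block $[a,b]$ has $G_{b+1}=0$, where $G_{n+1}=0$. It also has $G_a=0$ if $a\ge1$. We show that the SDP solution is one-dimensional on each block.

**Lemma 3** *For each block $[a,b]$ there are real numbers $s_a\ge0,s_{a+1},\dots,s_b$, with $|s_k|=\|V_k\|$ and with $|s_j-s_{j-1}|=p_j$ for $a<j\le b$, such that:*

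(i) *if $a\ge1$, then $\sum_{k=a}^b\lambda_ks_k=0$;*

(ii) *$Q_b\ge s_b^2$;*

(iii) *if $s_a>0$, there is an index $c\in(a,b]$ such that $s_k\ge s_a$ for $a\le k<c$, and*
$$Q_k\ge Q_a+s_a^2,\qquad P_k\ge P_a+s_a+|s_k|\qquad\text{for } c\le k\le b.$$

**Proof.** For $a<j\le b$ we have $V_j=V_{j-1}+G_j/\mu_j$ and $G_{j+1}=G_j-\lambda_jV_j$. If $a\ge1$, then $G_{a+1}=-\lambda_aV_a$, and if $a=0$, then $V_a=0$. By induction, all these vectors lie on one line through the origin. Let $s_k$ and $g_j$ be the coordinates of $V_k$ and $G_j$ on this line, oriented so that $s_a\ge0$. Then (i) follows from $G_a=G_{b+1}=0$, and

$$g_j=\sum_{k=j}^b\lambda_ks_k=\mu_j(s_j-s_{j-1}),\qquad a<j\le b.$$

Fix such a $j$. Summation by parts gives

$$\sum_{k=j}^b\lambda_ks_k^2=g_js_j+\sum_{k=j+1}^b\mu_k(s_k-s_{k-1})^2.$$

Apply (6) with $z_k=s_k$ for $j\le k\le b$ and $z_k=0$ otherwise. Since $\mu_{b+1}=0$ or $b=n$, we get $0\le g_js_j-\mu_js_j^2=-\mu_js_{j-1}s_j$. As $\mu_j\ne0$,

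$$s_{j-1}s_j>0\quad\text{implies}\quad\mu_j<0. \tag{8}$$

For (ii), suppose $s_b>0$; the case $s_b<0$ is symmetric. Let $i$ be the least index of the block such that $s_i,\dots,s_b$ are all positive. By (i), or because $s_0=0$, we have $i>a$. For $i<j\le b$ we have $g_j>0$, so $s_j<s_{j-1}$ by (8). Hence $s_b\le s_i\le s_i-s_{i-1}=p_i$.

For (iii), let $c$ be the first index of the block with $s_c\le0$. It exists by (i). For $a<j<c$ we have $g_j=-\sum_{k=a}^{j-1}\lambda_ks_k<0$, so $s_j>s_{j-1}$ by (8). In particular $p_c=s_{c-1}-s_c\ge s_a$, which gives the bound on $Q_k$. Finally, for $k\ge c$,
$$P_k-P_a\ge|s_a-s_c|+|s_c-s_k|\ge s_a+|s_k|.\qquad\blacksquare$$

The algorithm copies each block, up to a reflection, and chooses the best way to join it to the previous one.

**Algorithm B**

1. **Decomposition:** From an optimal primal and dual solution, form the blocks and the numbers $s_k$.

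2. **First Block:** On the block $[0,b]$, set $x_j=(s_j-s_{j-1})/p_j$ for $1\le j\le b$.

3. **Joining:** For each later block $[a,b]$ in turn, choose $x_a,\sigma\in\{-1,1\}$ to minimize
$$e=|D_{a-1}+p_ax_a-\sigma s_a|,$$
and set $x_j=\sigma(s_j-s_{j-1})/p_j$ for $a<j\le b$. ■

We call $e$ the *offset* of the block. The first block has offset 0.

## 5 Analysis of the Rounding Method

On the first block, $D_k=s_k$. On a later block, $D_k-\sigma s_k$ is a constant of absolute value $e$. By Lemma 3(i), every block satisfies

$$\sum_{k=a}^b\lambda_kD_k^2=\sum_{k=a}^b\lambda_k(s_k^2+e^2). \tag{9}$$

**Lemma 4** *Every block $[a,b]$ with offset $e$ satisfies*
$$P_b\ge|s_b|+3e,\qquad\Gamma_b\ge15e^2,\qquad\sum_{k=a}^b\lambda_k(\Gamma_k+s_k^2)\ge15e^2\sum_{k=a}^b\lambda_k .$$

**Proof.** We use induction over the blocks. The claims are clear for the first one. Let $a\ge1$, let $e_0$ be the offset of the previous block, and let $u=\|V_{a-1}\|$. Then $|D_{a-1}|$ differs from $u$ by at most $e_0$.

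*Case 1. $e\le e_0$.* Here $\Gamma_k\ge\Gamma_{a-1}\ge15e^2$ throughout the block, which gives the last two claims. Also $P_b-P_a\ge|s_b|$. This is clear if $s_a=0$, and follows from Lemma 3(iii) otherwise. Since $P_{a-1}\ge3e_0$, the first claim holds.

*Case 2. $e>e_0$.* Let $\alpha_1\ge\alpha_2\ge\alpha_3$ be the numbers $|D_{a-1}|,p_a,s_a$ in sorted order. Step 3 ensures that $e\le|\alpha_1-\alpha_2-\alpha_3|$. The numbers $u,p_a,s_a$ are the side lengths of the triangle with vertices $0,V_{a-1},V_a$, so $\alpha_1-\alpha_2-\alpha_3\le e_0<e$. It follows that

$$e\le\alpha_2+\alpha_3-\alpha_1\le\alpha_3 .$$

Scale all lengths so that $e=1$. Then $p_a\ge1$, $s_a\ge1$ and $u\ge1-e_0>0$. Lemma 3(ii) and the induction hypothesis give $Q_{a-1}\ge(1-e_0)^2$ and $P_{a-1}\ge u+3e_0\ge1+2e_0$. So for every $y\ge0$,

$$2Q_{a-1}+(P_{a-1}+y)^2\ge2(1-e_0)^2+(1+y+2e_0)^2\ge2+(1+y)^2. \tag{10}$$

Take $c$ from Lemma 3(iii). For $a\le k<c$ we have $s_k\ge1$, $Q_k\ge Q_{a-1}+1$ and $P_k\ge P_{a-1}+1$, so (10) gives $\Gamma_k\ge8$. For $c\le k\le b$ we have $Q_k\ge Q_{a-1}+2$ and $P_k\ge P_{a-1}+2+|s_k|$, so

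$$P_k\ge3+|s_k|,\qquad\Gamma_k\ge6+(3+|s_k|)^2\ge15+6|s_k| .$$

Taking $k=b$ gives the first two claims. Moreover, in both ranges of $k$,

$$\Gamma_k+s_k^2+6s_k\ge15 .$$

Multiply by $\lambda_k$ and sum over the block. The linear term vanishes by Lemma 3(i), and the third claim follows. ■

By (2), (5), (9) and Lemma 4, Algorithm B returns a schedule with $Z(x)\le\frac{16}{15}Z_1$. With Lemma 2 for $r=1$, we have

**Theorem 2** *The SDP relaxation of $P2//\sum w_jC_j$ has integrality gap exactly $16/15$. The gap is attained by three identical jobs.*

## 6 The General Case

We now allow any $q$ and any $r$. The idea is to turn the dynamic program for the problem into a sum of squares certificate, by averaging its value functions over noise with a polynomial density. Polynomial kernels were used to analyze the hierarchy by Fang and Fawzi [3] and by Laurent and Slot [10, 13]. Polynomial subsolutions of Bellman's equation appear in optimal control [8]. The difficulty here is that the errors of $n$ steps, on arbitrarily many scales of processing times, must not accumulate.

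Fix an odd integer $m\ge1$ with $r\ge5m+1$, and let $\varepsilon=12/m$. Call a continuous function on the real line *$L$-flat* if it is constant on $(-\infty,-3L]$ and on $[3L,\infty)$. The next lemma is proved in the Appendix.

**Lemma 5** *There is a bounded symmetric random variable $\xi$, with $\mathrm E\,\xi^2\le\varepsilon^2$, that has the following properties. Let $\ell(x)=\sum_jc_jx_j$ with $c_j\ge0$, let $c=\sum_jc_j$, and let $L\ge c$ be positive.*

(a) *If a polynomial $f$ of degree at most $4m$ is nonnegative on $[-c,c]$, then $f(\ell)\in\Sigma_{2m}$.*

(b) *If $h$ is $L$-flat, then $z\mapsto\mathrm E\,h(z+L\xi)$ agrees on $[-L,L]$ with a polynomial of degree at most $4m$.*

(c) *If $h(u,x)$ is $L$-flat in $u$ and $h(u,\cdot)\in\Sigma_s$ for every $u$, then $\mathrm E\,h(\ell(x)+L\xi,x)\in\Sigma_{s+2m}$.*

Note also that a nonnegative function of $s$ coordinates lies in $\Sigma_s$, being the square of its square root.

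### The value functions

By (1), $Z$ is a constant plus $H/2$, where

$$H(x)=\sum_{i<j}p_iw_jx_ix_j=\sum_kw_kx_kD_{k-1}.$$

Let $H^*$ be the minimum of $H$ over feasible schedules. Put $\gamma=2S/n$ if $q<n$, and $\gamma=0$ if $q=n$. Then every $x$ in the cube satisfies

$$H(x)+\gamma\,(|N_n|-d)_+\ge H^*. \tag{11}$$

To see this, suppose $|N_n|=d+2h$ with $h$ a positive integer. Move $h$ uniformly chosen jobs off the machine that has more jobs. The result is feasible, and each job moves with probability at most $2h/n$. A term of $H$ can increase only if its two jobs were separated, and then only one of them can move. So $H$ increases in expectation by at most $(2h/n)\cdot2\sum_{i<j}w_{ij}\le2h\gamma$.

Let $B_k=\{j>k:w_j\ge W_k/m\}$. Then $|B_k|\le m$ and $B_{k-1}\subseteq B_k\cup\{k\}$. For real $a$ and $b$, define

$$\Phi_k(a,b,x)=\min_y\Big\{a\sum_{j>k}w_jy_j+\sum_{k<i<j}p_iw_jy_iy_j+\gamma\Big(\Big|b+\sum_{j>k}y_j\Big|-d\Big)_+\Big\}.$$

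The minimum is over signs $y_{k+1},\dots,y_n$ with $y_j=x_j$ for $j\in B_k$. Thus $\Phi_k$ depends on $x$ only through the coordinates in $B_k$. It is $W_k$-Lipschitz in $a$ and $\gamma$-Lipschitz in $b$. We have $\Phi_0(0,0,x)\ge H^*$ by (11), and $\Phi_n=\gamma(|b|-d)_+$. Choosing $y_k=x_k$ gives

$$\Phi_{k-1}(a,b,x)\le w_kx_ka+\Phi_k(a+p_kx_k,\,b+x_k,\,x). \tag{12}$$

Without the capacity constraint, the slope of $\Phi_k$ in $a$ has only small jumps. This accounts for the difference between the two rates.

**Lemma 6** *Let $\gamma=0$ and $a<a'$. Let $y$ and $y'$ attain $\Phi_k(a,b,x)$ and $\Phi_k(a',b,x)$, and put $g=\sum_{j>k}w_jy_j$ and $g'=\sum_{j>k}w_jy'_j$. Then*
$$0\le g-g'\le2W_k/m+\rho_{k+1}(a'-a).$$

**Proof.** Comparing each minimizer with the other gives $g\ge g'$. Suppose $g>g'$, and let $j$ be the first index with $y_j=1$ and $y_j'=-1$. Then $j\notin B_k$, so $w_j<W_k/m$, and the $j$th sign may be changed in either minimizer. Neither change lowers the objective, so

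$$w_j\Big(a+\sum_{k<i<j}p_iy_i\Big)+p_j\sum_{l>j}w_ly_l\ \le\ 0\ \le\ w_j\Big(a'+\sum_{k<i<j}p_iy'_i\Big)+p_j\sum_{l>j}w_ly'_l .$$

For $k<i<j$ we have $y_i'\ge y_i$ and $\rho_jp_i\le w_i$. Dividing by $p_j$, we get

$$\sum_{l>j}w_l(y_l-y'_l)\le\rho_j(a'-a)+\sum_{k<i<j}w_i(y_i'-y_i).$$

Hence $g-g'\le2w_j+\rho_j(a'-a)$. ■

Let $[u]_L$ denote the point of $[-2L,2L]$ nearest to $u$. For $|z|\le L$,

$$\mathrm E\,\big|[z+L\xi]_L-(z+L\xi)\big|\le L\,\mathrm E(|\xi|-1)_+\le L\varepsilon^2. \tag{13}$$

We claim that, for $|z|\le L$,

$$\big|\mathrm E\,\Phi_k([z+L\xi]_L,b,x)-\Phi_k(z,b,x)\big|\le\delta_k(L), \tag{14}$$

where

$$\delta_k(L)=\begin{cases}W_kL(\varepsilon+\varepsilon^2)&\text{if } q<n,\\ W_kL(2\varepsilon/m+\varepsilon^2)+\rho_{k+1}L^2\varepsilon^2&\text{if } q=n.\end{cases}$$

By (13), removing the truncation changes the expectation by at most $W_kL\varepsilon^2$. For $q<n$, the Lipschitz bound then gives (14). For $q=n$, let $g(a)$ be the value of $\sum_{j>k}w_jy_j$ at a minimizer for $a$. The difference $\Phi_k(z+\eta,b,x)-\Phi_k(z,b,x)$ lies between $g(z+\eta)\eta$ and $g(z)\eta$. By Lemma 6, it is within $2W_k|\eta|/m+\rho_{k+1}\eta^2$ of $g(z)\eta$. Take $\eta=L\xi$ and use $\mathrm E\,\xi=0$ to obtain (14).

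### The certificate

Let $\zeta$ be an independent copy of $\xi$. For positive $L\ge P_k$, define

$$F_k^L(x)=\mathrm E\,\Phi_k\big([D_k+L\xi]_L,\ [N_k+n\zeta]_n,\ x\big).$$

By Lemma 5(c), used twice, $F_k^L$ plus a large constant lies in $\Sigma_{5m}$. In particular its degree is at most $2r$.

For $k\ge1$, let $L_k$ be the least number $2^i$, $i\in\mathbb Z$, that is at least $P_k$. Let $L_0=0$. Write $f\preceq g$ when $g-f\in\Sigma_{5m+1}$.

**Lemma 7** *The following relations hold, (16) for $1\le k\le n$ and (17) for $2\le k\le n$:*

$$H^*\preceq F_0^{L_1}+\delta_0(L_1)+\gamma n\varepsilon, \tag{15}$$

$$F_{k-1}^{L_k}\preceq w_kx_kD_{k-1}+F_k^{L_k}+\varepsilon^2(w_kL_k+W_kp_k+\gamma), \tag{16}$$

$$F_{k-1}^{L_{k-1}}\preceq F_{k-1}^{L_k}+2\delta_{k-1}(L_k). \tag{17}$$

*Moreover, $\tilde E[F_n^{L_n}]\le\gamma n\varepsilon$ for every $\tilde E$ feasible for $(\mathrm{SDP}_r)$.*

**Proof.** The difference of the two sides of (15) is nonnegative, by (11), (14) and the Lipschitz bound in $b$. It depends on at most $m$ coordinates, so it lies in $\Sigma_m$.

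For (16), write $L=L_k$. For real $u$ and $v$, put

$$a=[u]_L,\qquad a'=[u+p_kx_k]_L,\qquad b=[v]_n,\qquad b'=[v+x_k]_n .$$

By (12) and the Lipschitz bounds, the function

$$\Phi_k(a',b',x)-\Phi_{k-1}(a,b,x)+w_kx_ka+W_k|a'-a-p_kx_k|+\gamma|b'-b-x_k|$$

is nonnegative. It depends on at most $m+1$ coordinates of $x$. It is $L$-flat in $u$, since $p_k\le L$, and it is $n$-flat in $v$. Substitute $u=D_{k-1}+L\xi$ and $v=N_{k-1}+n\zeta$, and apply Lemma 5(c) twice. This gives

$$F_{k-1}^L\preceq F_k^L+w_kx_k\,\mathrm E\,a+W_k\,\mathrm E|a'-a-p_kx_k|+\gamma\,\mathrm E|b'-b-x_k| . \tag{18}$$

Now fix $x_k=\sigma\in\{-1,1\}$, and let $u=z+L\xi$ with $|z|\le P_{k-1}$. The difference $a'-a$ lies between 0 and $p_k\sigma$, and it equals $p_k\sigma$ when $|\xi|\le1$. By Chebyshev's inequality and (13),

$$\mathrm E|a'-a-p_k\sigma|\le p_k\varepsilon^2,\qquad \sigma\,\mathrm E\,a\le\sigma z+L\varepsilon^2 .$$

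In the same way, $\mathrm E|b'-b-\sigma|\le\varepsilon^2$ when $v=z+n\zeta$ with $|z|\le k-1$. By Lemma 5(b), these are three polynomial inequalities in $z$ of degree at most $4m$. Apply Lemma 5(a) with $\ell=D_{k-1}$ or $\ell=N_{k-1}$, multiply by $(1+\sigma x_k)/2\in\Sigma_1$, and sum over $\sigma$. Together with (18), this proves (16).

For (17), fix $b$ and the values of the coordinates in $B_{k-1}$. By (14) and Lemma 5(b),

$$\mathrm E\,\Phi_{k-1}([z+L_k\xi]_{L_k},b,x)-\mathrm E\,\Phi_{k-1}([z+L_{k-1}\xi]_{L_{k-1}},b,x)+2\delta_{k-1}(L_k)$$

is a nonnegative polynomial of degree at most $4m$ on $|z|\le P_{k-1}$. Substitute $z=D_{k-1}$, multiply by the indicator of the fixed values, and sum over these values. By Lemma 5(a), the result lies in $\Sigma_{3m}$ for every $b$. Now put $b=[N_{k-1}+n\zeta]_n$ and apply Lemma 5(c).

Finally, $F_n^{L_n}=\gamma f(N_n)$, where $f$ is a polynomial of degree at most $4m$ that equals $\mathrm E(|[z+n\zeta]_n|-d)_+$ on $[-n,n]$. We have $f\le n\varepsilon$ on $[-d,d]$. If $d>0$, apply the representation (20) of the Appendix to $n\varepsilon-f$ with $c=d$. The constraints of $(\mathrm{SDP}_r)$ then give $\tilde E[f(N_n)]\le n\varepsilon$. If $d=0$, then $\tilde E$ also satisfies these constraints with $d$ replaced by any $d'\in(0,1)$, and $f\le n\varepsilon+d'$ on $[-d',d']$. Argue in the same way and let $d'\to0$. ■

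### Summing the errors

Let $\mathcal K=\{k\ge1:L_k>L_{k-1}\}$. Add (15), all the relations (16), and the relations (17) for $k\in\mathcal K\setminus\{1\}$. The functions $F$ telescope. Applying an optimal $\tilde E$, we obtain

$$2(Z^*-Z_r)=H^*-\tilde E[H]\le2\gamma n\varepsilon+\varepsilon^2\sum_{k=1}^n(w_kL_k+W_kp_k+\gamma)+2\sum_{k\in\mathcal K}\delta_{k-1}(L_k). \tag{19}$$

Since $L_k\le2P_k$, we have $\sum_kw_kL_k\le2S$. Also $\sum_kW_kp_k\le S$. For $k\in\mathcal K$ we have $L_k\ge2L_{k-1}$, so summation by parts gives

$$\sum_{k\in\mathcal K}W_{k-1}L_k\le2\sum_{k=1}^nW_{k-1}(L_k-L_{k-1})=2\sum_{k=1}^nw_kL_k\le4S,$$

$$\sum_{k\in\mathcal K}\rho_kL_k^2\le\frac43\sum_{k=1}^n\rho_k(L_k^2-L_{k-1}^2)=\frac43\sum_{k=1}^n\lambda_kL_k^2\le\frac{32}3S .$$

Thus the right side of (19) is at most $(12\varepsilon+13\varepsilon^2)S$ if $q<n$. If $q=n$, it is at most $(3+\frac43+8+\frac{64}3)\varepsilon^2S\le34\varepsilon^2S$. By (3),

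$$\frac{Z^*}{Z_r}\le\begin{cases}1+12\varepsilon+13\varepsilon^2&\text{if } q<n,\\ 1+34\varepsilon^2&\text{if } q=n.\end{cases}$$

For $r\ge6$, take the largest odd $m$ with $5m+1\le r$, so that $\varepsilon=O(1/r)$. For $r\le5$, the ratio is at most 2 by (3). Combining this with Lemma 2 and Corollary 1, we have

**Theorem 3** *There is an absolute constant $C$ such that $Z^*\le(1+C/r)Z_r$ for every $r\ge1$ and every instance of $P2/q/\sum w_jC_j$. Moreover,*

$$1+\frac{1-t}{1020\,r}\le\mathrm{gap}_r(t)\le1+\frac Cr\qquad\text{for }\ \frac12\le t<1,$$

$$1+\frac1{(2r+1)(2r+3)}\le\mathrm{gap}_r(1)\le1+\frac C{r^2}.$$

**Remark.** Algorithm B does not control the number of jobs on a machine, so the proof of Theorem 2 does not cover $q<n$. Whether $\mathrm{gap}_1(t)=16/15$ for $t<1$ remains open.

## 7 Appendix

We use the Markov–Lukács theorem [14, Theorem 1.21.1] in the following form. If $c>0$ and a polynomial $f$ of degree at most $2s$ is nonnegative on $[-c,c]$, then

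$$f(z)=\sigma_0(z)+(c^2-z^2)\,\sigma_1(z), \tag{20}$$

where $\sigma_0$ and $\sigma_1$ are sums of squares of polynomials of degree at most $s$ and $s-1$, respectively.

**Proof of Lemma 5.** We use a kernel of Jackson type. Since $m$ is odd, $\psi(y)=\sin(m\arcsin y)/y$ is an even polynomial of degree $m-1$. On $[-1,1]$ it satisfies $|\psi(y)|\le\min\{m,1/|y|\}$. For $|y|\le1/m$ we have $m\arcsin|y|\le\pi/2$, and so $\psi(y)\ge2m/\pi$. Hence

$$\int_{-1}^1y^2\psi(y)^4\,dy\le\frac{8m}3,\qquad\int_{-1}^1\psi(y)^4\,dy\ge\frac{32m^3}{\pi^4}.$$

Let $\xi$ have the density $K(u)$ on $[-4,4]$ that is proportional to $\psi(u/4)^4$. Then $\mathrm E\,\xi^2\le4\pi^4/(3m^2)\le\varepsilon^2$.

Part (a) is trivial if $c=0$. Otherwise it follows from (20), because on the cube

$$c^2-\ell(x)^2=\sum_{i<j}c_ic_j(x_i-x_j)^2\in\Sigma_1 .$$

For (b) and (c), scale so that $L=1$. If $h$ is 1-flat and $|z|\le1$, then

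$$\mathrm E\,h(z+\xi)=h(-3)\int_{-4}^{-3-z}K(u)\,du+\int_{-3}^3h(u)K(u-z)\,du+h(3)\int_{3-z}^4K(u)\,du .$$

The coefficients of $h(-3)$, $h(u)$ and $h(3)$ are polynomials in $z$ of degree at most $4m$, and they are nonnegative on $[-1,1]$. This proves (b).

By (a), these coefficients lie in $\Sigma_{2m}$ after the substitution $z=\ell(x)$. So the function in (c) is a limit of nonnegative combinations of elements of $\Sigma_{s+2m}$. This cone is closed: the trace of a Gram matrix in the multilinear monomial basis equals the average of the function over the cube, so a convergent sequence has bounded Gram matrices. This proves (c). ■
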